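\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\klin}{\kappa_{\mathrm{lin}}}

\title{Stable feature attribution exists exactly when\\ the Gibbs sampler of the data mixes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fitted model is only known to be accurate on the distribution of its inputs. Integrated Gradients and interventional Shapley values evaluate it elsewhere, so accurate predictions need not give accurate explanations. Conditional Shapley values stay on the data, but give credit to features that the model ignores. This paper determines when both defects can be avoided. We consider all attribution rules that are complete and give nothing to ignored features, and ask for the smallest factor by which such a rule can amplify prediction error. The answer is the square root of the relaxation time of the Gibbs sampler for the input distribution. This holds up to polynomial factors in the dimension for every distribution, and up to dimension-free factors for every Markov random field of bounded degree. For classifiers, the mixing time likewise governs the number of labels needed to learn an explanation. The optimal order is attained by accumulating the changes of the model along the path of the sampler. For Gaussian inputs, Integrated Gradients along circular arcs are exactly optimal, while the standard methods can be exponentially worse. As an application, we bound the error and the posterior variance of attributions for sparse variational Gaussian Process classifiers.
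\end{abstract}

\section{Introduction}
Feature attributions split a prediction into one contribution per input feature. They are often read as statements about the process that generated the data, although they are computed from a fitted model. This reading needs a guarantee that a model with good predictions also has approximately the right attributions.

Gaussian Process (GP) models make the issue concrete. Butler et al.~\cite{butler} derived the posterior law of Integrated Gradients in GP regression. Seitz~\cite{seitz} treated their posterior mean for Sparse Variational GPs (SVGPs) with non-Gaussian likelihoods, and left attribution uncertainty and high-dimensional inputs as open directions. Learning theory controls the error and the variance of such models in mean square over the input distribution. One would like to transfer this control to attributions without a loss that grows with the dimension.

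\textbf{Problem.} Two of the axioms behind Integrated Gradients~\cite{sty} say that attributions add up to the prediction and that an ignored feature receives nothing. Integrated Gradients and interventional Shapley values satisfy both. However, they query the model at atypical points, and can be altered by changes to the model that the data do not reveal~\cite{slack,anders}. Conditional Shapley values depend only on the model's behavior on the data, but violate the second axiom~\cite{janzing,sn,frye}. This is known as the choice between being true to the model and true to the data~\cite{chen}. We ask for which input distributions the choice is forced, and what the best rule is otherwise.

\textbf{Contribution.} Let $\kappa_*$ be the smallest Lipschitz constant, from prediction error to attribution error, of any rule that satisfies the two axioms. Let $\tau$ be the relaxation time of the Gibbs sampler for the distribution of the $M$ features. Theorem~\ref{thm:main} implies
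\[
\frac{\tau}{M}\le\kappa_*^2\le M\tau\quad\text{for every distribution},\qquad
\frac{\tau}{D+1}\le\kappa_*^2\le 1+2D\tau\quad\text{for Markov fields of degree }D .
\]
The lower bounds cover non-linear rules. The upper bounds are achieved by an explicit linear path method, which reduces to the Shapley value for independent features. Theorem~\ref{thm:mix} treats approximately complete rules for classifiers and shows that their sample complexity is governed by the mixing time. Theorem~\ref{thm:grad} gives gradient-based rules with dimension-free guarantees, including an exactly optimal rule for every non-degenerate Gaussian distribution. On a Gaussian autoregression this rule has constant at most $3$, whereas Integrated Gradients and interventional Shapley values have constant at least $e^{cM}$. Theorem~\ref{thm:gp} turns these results into a finite-sample guarantee for softmax SVGPs.

\textbf{Related work.} The closest formulation is that of Miroshnikov et al.~\cite{miro}. They study Shapley values as operators, and show that the conditional version is continuous in mean square while the interventional version can be unbounded. We optimize over all rules instead. Other proposals modify the value function to limit extrapolation~\cite{yeh,taufiq}, or obtain paths from generative models; see~\cite{kavak} for a recent assessment of the latter. The generalized functional ANOVA decomposition~\cite{hooker,chastaing} yields attributions that satisfy both axioms, under conditions comparing the density with a product density. For a chain of dependent features, such comparisons typically degrade exponentially in $M$. The impossibility theorems of Bilodeau et al.~\cite{bilodeau} concern a different question, namely what attributions reveal about local counterfactual behavior.

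Our construction has an antecedent in game theory. Stern and Tettenhorst~\cite{stern} obtain the Shapley value from a Poisson equation on the graph of coalitions, and Lim~\cite{lim} represents such solutions as sums of marginal contributions along a Markov chain. We use the same equation on the input space, with the data distribution as stationary law. What is new here is the stability of this rule and the matching lower bounds for all other rules.

The proofs use several classical devices. These are the expansion of a squared sum of projections~\cite{knabe}, conditional maximal correlations~\cite{peyre}, Bochner's identity~\cite{bgl}, the rotation of Maurey and Pisier~\cite{pisier}, and time reversal of additive functionals~\cite{lyons}. The prediction bound inside Theorem~\ref{thm:gp} adapts PAC-Bayesian arguments~\cite{zhang,zhanggao}. Related guarantees for sparse GPs appear in~\cite{sheth,burt,nieman}.

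\textbf{Outline.} Section 2 recalls SVGP classifiers and Gibbs samplers. Section 3 defines stability and shows that the standard methods lack it. Section 4 states the main results and Section 5 works through examples. We close with limitations. All proofs are in the appendices.

\textbf{Notation.} The input $X=(X_1,\dots,X_M)$ has law $\mu$ on a product of standard Borel spaces, and $\mu$ is not a point mass. Features may be discrete or continuous. For functions, $\|\cdot\|$, $\ip{\cdot}{\cdot}$, $\Var$ and $\sd$ refer to $L^2(\mu)$. For operators and matrices, $\|\cdot\|$ is the operator norm. The Euclidean and Frobenius norms are written $|\cdot|$. A \emph{classifier} is a function with values in $[0,1]$. Appendix A lists the main symbols.

\section{Gaussian Process classifiers and Gibbs samplers}
\subsection{Sparse Variational Gaussian Processes}
Let $F=(f^{(1)},\dots,f^{(C)})$ consist of independent, centered, jointly measurable GPs with kernel $k$, where $\int k(x,x)\,d\mu<\infty$. Denote this prior by $\Pi$. The class probabilities are $p_F(x)=\operatorname{softmax}(F(x))$. Fix inducing locations $x^u_1,\dots,x^u_U$ with invertible Gram matrix $K_{UU}$ and put $\varphi(x)=K_{UU}^{-1/2}(k(x^u_i,x))_{i\le U}$. Under the prior,
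\[
f^{(c)}(x)=\varphi(x)^T\theta_c+f^{(c)}_\perp(x),
\]
where $\theta=(\theta_1,\dots,\theta_C)$ is standard normal and independent of the residual processes $f^{(c)}_\perp$.

The SVGP posterior $\hat q$ of~\cite{titsias,hensman} keeps the prior law of the residuals. It gives $\theta$ the Gaussian law that maximizes
\begin{equation}\label{elbo}
\sum_{i=1}^N\E_q\log p_{F,y_i}(x_i)-\KL(q\|\Pi)
\end{equation}
for the training pairs $(x_i,y_i)$. The covariance may be unrestricted, or block diagonal across classes as in~\cite{seitz}.

\subsection{Gibbs samplers for the input distribution}
For a set $S$ of features, let $E_Sf=\E[f(X)\mid X_{S^c}]$ and $Q_S=I-E_S$. Both are orthogonal projections, and $\|Q_Sf\|$ is the distance from $f$ to the models that use only the features outside $S$. We write $E_j,Q_j$ when $S=\{j\}$.

A \emph{coloring} $\cP$ is a partition of the features into $\chi$ blocks, such that the features in each block are conditionally independent given those outside it. The partition into singletons is always a coloring, with $\chi=M$. For a Markov random field, any proper coloring of its graph qualifies. Thus one can take $\chi=2$ for chains, trees and pixel grids, and $\chi\le D+1$ for maximal degree $D$.

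The \emph{Gibbs sampler} for $\cP$ gives each block an independent Poisson clock of rate one. When the clock of a block rings, its features are visited in uniformly random order, and each is redrawn from its conditional law given all other features. The sampler is reversible for $\mu$ and has semigroup $P_t=e^{-tL}$, where $L=\sum_{S\in\cP}Q_S$. Its \emph{relaxation time} $\tau_\cP\in(0,\infty]$ is the smallest constant such that
\begin{equation}\label{gap}
\Var f\le\tau_\cP\,\ip{f}{Lf}=\tau_\cP\sum_{S\in\cP}\|Q_Sf\|^2\qquad\text{for all }f\in L^2(\mu).
\end{equation}
We write $\tau$ for the singleton coloring. Within a block the $E_j$ commute, so $Q_S\preceq\sum_{j\in S}Q_j$ and $\tau\le\tau_\cP$. The \emph{mixing time} that we use is
\begin{equation}\label{tmix}
t_\cP(\varepsilon)=\inf\{t\ge0:\ \sd(P_tf)\le\varepsilon\text{ for every classifier }f\}.
\end{equation}
Unlike $\tau_\cP$, it is insensitive to bottlenecks of very small probability.

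The direct dependence between two features is measured by $\rho_{jl}=\|E_jE_l-E_{\{j,l\}}\|\in[0,1]$. This is the essential supremum of their maximal correlation given the remaining features. For Gaussian inputs it is the absolute partial correlation, by Gebelein's theorem. Put $\rho_{jj}=0$ and let $\Delta$ be the operator norm of the matrix $(\rho_{jl})$. For a Markov random field of maximal degree $D$, we have $\Delta\le D$.

Finally, we split $L$ over the features. For $j\in S\in\cP$, let $L_j$ be the average of $E_BQ_j$ over all orderings of $S$, where $B$ is the set of features preceding $j$. For singletons, $L_j=Q_j$. Write $L_s=\sum_js_jL_j$.

\begin{lemma}\label{lem:split}
The operators $L_j$ are positive semi-definite and sum to $L$. For $s\in[-1,1]^M$ and $u\in L^2(\mu)$,
\begin{equation}\label{split1}
\|L_su\|^2\le\chi\ip{u}{Lu}.
\end{equation}
For the singleton coloring, we also have
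\begin{equation}\label{split2}
\|L_su\|^2\le\|Lu\|^2+2\Delta\ip{u}{Lu}\qquad\text{and}\qquad\|Lu\|^2\ge(1-\Delta)\ip{u}{Lu}.
\end{equation}
\end{lemma}

The proof is in Appendix B.

\section{Post-hoc attribution and its stability}
\begin{definition}
An \emph{attribution rule} $A$ maps each model $f\in L^2(\mu)$ to functions $A_1f,\dots,A_Mf\in L^2(\mu)$, such that $A_jf=0$ whenever $f$ does not depend on $x_j$. It is \emph{complete} if $f-\sum_jA_jf$ is a constant function for every $f$.
\end{definition}

Here $A_jf(x)$ is the contribution of feature $j$ at the input $x$. The constant may be the output at a baseline, the mean output, or anything else. The maps $A_j$ need not be linear. We write $A_s=\sum_js_jA_j$ for a vector $s$, and $A_S=\sum_{j\in S}A_j$ for a set $S$.

\begin{definition}
The \emph{stability constant} $\kappa(A)$ is the smallest $\kappa\in[0,\infty]$ such that
\begin{equation}\label{stable}
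\|A_sf-A_sg\|\le\kappa\|f-g\|\qquad\text{for all }f,g\text{ and all }s\in[-1,1]^M.
\end{equation}
Its infimum over complete rules is $\kappa_*$, and its infimum over complete linear rules is $\klin\ge\kappa_*$.
\end{definition}

Indicator vectors $s$ control the attribution of every feature and of every group of features. Conversely, control of all groups gives \eqref{stable} up to a factor $2$. Averaging over independent random signs $s_j$ gives
\begin{equation}\label{vector}
\sum_{j=1}^M\|A_jf-A_jg\|^2\le\kappa(A)^2\|f-g\|^2 .
\end{equation}
A gradient-based rule that satisfies \eqref{stable} on smooth bounded models extends to $L^2(\mu)$ by continuity. The axioms survive, since a model that ignores $x_j$ is a limit of smooth models that ignore $x_j$. Our lower bounds therefore cover such rules too.

For a baseline $B$, Integrated Gradients are
\begin{equation}\label{ig}
A_jf(x)=\E_B\int_0^1(x_j-B_j)\,\partial_jf\big(tx+(1-t)B\big)\,dt .
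\end{equation}
The usual choices are $B=0$ and $B\sim\mu$; the latter is called Expected Gradients~\cite{erion}. The Shapley values of the game $S\mapsto\E_Bf(x_S,B_{S^c})$, for the same two choices, are baseline Shapley and interventional SHAP~\cite{lundberg,sn}. All four methods fail on a very regular distribution.

\begin{proposition}\label{prop:fail}
Let $\mu$ be centered Gaussian with covariances $2^{-|j-l|}$. There is a constant $c>0$ and, for all large $M$, a smooth model $f$ with
\[
\mu(f\neq0)\le e^{-cM},\qquad\|f\|\le\tfrac13e^{-cM},\qquad\|A_1f\|\ge\tfrac13
\]
for each of these four methods. In particular, each has $\kappa(A)\ge e^{cM}$.
\end{proposition}

The proof is in Appendix C. Even without noise, exponentially many observations are needed to tell this model from the zero model. Yet the two receive very different explanations.

\section{Stable explanations for dependent features}
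To explain $f$ at $x$, start the Gibbs sampler at $x$ and run it until time $T$. Whenever feature $j$ is redrawn, credit it with the value of $f$ before the move minus the value after the move. Let $W_j$ be its total credit. The \emph{Gibbs rule} is
\begin{equation}\label{gibbs}
A^T_jf(x)=\E_xW_j=\int_0^TP_tL_jf(x)\,dt .
\end{equation}
An ignored feature receives no credit on any path. The credits telescope, so
\begin{equation}\label{telescope}
\sum_jA_j^Tf=f-P_Tf .
\end{equation}
If $\tau_\cP<\infty$, we may take $T=\infty$ and obtain the complete rule $A_j^\infty=L^{-1}L_j$, with the inverse taken on centered functions. If the starting point has law $\mu$, then so does every point at which the model is queried.

The next lemma limits what any stable rule can do. In particular, little can be attributed if every block of features is nearly redundant for the model.

\begin{lemma}\label{lem:lower}
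Let $A$ be an attribution rule with $\kappa=\kappa(A)<\infty$, and let $\cP$ be a coloring.
\begin{enumerate}
\item[(a)] For every $f$, $\|\sum_jA_jf\|^2\le\chi\kappa^2\ip{f}{Lf}$. This also holds for rules defined only on classifiers.
\item[(b)] If $A$ is linear, then $\|\sum_jA_jf\|^2\le\kappa^2\ip{f}{Lf}$.
\item[(c)] If $A$ is complete, and $f,g$ are centered and depend on disjoint sets of features, then $\|f+g\|\le\kappa\|f-g\|$.
\end{enumerate}
\end{lemma}

Our main theorem shows that the Gibbs rule essentially meets this limit.

\begin{theorem}\label{thm:main}
For every distribution $\mu$ and every coloring $\cP$ with $\chi$ blocks,
\begin{equation}\label{main}
\tau\le\klin^2\le1+2\Delta\tau,\qquad\quad\tau_\cP\le\klin^2\le\chi\tau_\cP,\qquad\quad\frac{\tau_\cP}{\chi}\le\kappa_*^2\le\chi\tau_\cP ,
\end{equation}
where an upper bound is read as $\infty$ if the relaxation time is infinite. The rule $A^\infty$ for singletons satisfies the first upper bound, and the rule $A^\infty$ for $\cP$ satisfies the others. In particular, a complete stable rule exists if and only if $\tau<\infty$.

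Moreover,
\begin{equation}\label{exact}
\kappa_*^2=\klin^2=1+2\Delta\tau=\frac{1+\Delta}{1-\Delta}
\end{equation}
in the following two cases:
\begin{itemize}
\item $M=2$, both features are non-constant, and $\Delta<1$;
\item $\mu$ is Gaussian with precision matrix $I-J$, where $J$ is the adjacency matrix of a bipartite graph with non-negative weights.
\end{itemize}
\end{theorem}

Lemma~\ref{lem:lower} and Theorem~\ref{thm:main} are proved in Appendix D. The bound $\kappa_*^2\ge\tau/M$ uses \eqref{stable} only for single features. Hence the equivalence between polynomial stability and polynomial relaxation time does not depend on our inclusion of groups in the definition.

The rule $A^\infty$ has further natural properties. It returns the centered components of an additive model. Its $j$-th attribution vanishes identically \emph{only} if the model ignores feature $j$ almost surely. For independent features and singleton blocks, it equals the Shapley value. It can also be simulated: the average $\hat A^T_jf$ of the credits over $R$ independent paths satisfies
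\begin{equation}\label{mc}
\sum_j\E\|\hat A_j^Tf-A_j^Tf\|^2\le\frac{2T}{R}\sum_j\|Q_jf\|^2,
\end{equation}
and each path makes $MT$ moves on average. See Appendix D.4.

A large relaxation time may be caused by a rare event, so one may hope to do better by leaving a small part of the prediction unexplained. Call a rule on classifiers \emph{$\varepsilon$-complete} if $\sd(f-\sum_jA_jf)\le\varepsilon$ for every classifier $f$. Let $\kappa_\varepsilon$ be the infimum of the stability constants of such rules. The mixing time now replaces the relaxation time.

\begin{theorem}\label{thm:mix}
Let $\mu$ be any distribution, $\cP$ a coloring with $\chi$ blocks, and $0<\varepsilon<1/4$.
\begin{enumerate}
\item[(a)] We have
\[
\frac{t_\cP(2\varepsilon)}{4\chi\log(1/\varepsilon)}\le\kappa_\varepsilon^2\le\chi\,t_\cP(\varepsilon).
\]
When $T=t_\cP(\varepsilon)$ is finite, the rule $A^T$ is $\varepsilon$-complete and satisfies the upper bound.
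\item[(b)] Let $A$ be any $\varepsilon$-complete rule, stable or not, and let $1\le N<t_\cP(4\varepsilon)$. There are two classifiers $f_0,f_1$ and a block $S$ with the following property. Suppose we observe $N$ independent pairs with $x_i\sim\mu$ and $y_i\sim\mathrm{Bernoulli}(f(x_i))$. Then every estimator $\hat a$ satisfies
\[
\max_{f\in\{f_0,f_1\}}\mathbb{P}_f\Big(\|\hat a-A_Sf\|\ge\frac{\varepsilon}{2\chi}\Big)\ge\frac25 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix E. Over a finite class $\mathcal F$ containing the true classifier, least squares has squared prediction error $O(\log|\mathcal F|/N)$. By (a), its attributions have squared error $O(\chi\,t_\cP(\varepsilon)\log|\mathcal F|/N)$. By (b), no choice of rule or estimator avoids a sample size of the order of the mixing time, even with only two candidate models.

For continuous features, the finite differences in \eqref{gibbs} can be replaced by gradients. This gives Integrated Gradients along two new kinds of path. Their guarantees require no sparsity in the dependence between features.

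\begin{theorem}\label{thm:grad}
\begin{enumerate}
\item[(a)] Let $\mu=\mathcal N(0,\Sigma)$ with $\Sigma$ invertible. For $C^1$ models with $f,|\nabla f|\in L^2(\mu)$, define
\begin{equation}\label{arc}
A^{\mathrm{arc}}_jf(x)=\E_{B\sim\mu}\int_0^{\pi/2}(x_j\cos\vartheta-B_j\sin\vartheta)\,\partial_jf(x\sin\vartheta+B\cos\vartheta)\,d\vartheta .
\end{equation}
This is a complete linear rule, and it is optimal among all complete rules:
\[
\kappa(A^{\mathrm{arc}})=\kappa_*=\max_{s\in\{-1,1\}^M}\big\|\Sigma^{1/2}\diag(s)\Sigma^{-1/2}\big\|\le\sqrt{\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)} .
\]
\item[(b)] Let $\mu$ have density $e^{-V}$ on $\R^M$, with $V$ smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$, where $\alpha\in\R$ and $\beta>0$. Suppose that the best constant $C_P$ in $\Var f\le C_P\E|\nabla f|^2$ is finite. Let $dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dw_t$, with $w$ a Brownian motion and $Y_0=x$. For bounded models with two bounded continuous derivatives, define
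\begin{equation}\label{langevin}
A^{\mathrm{Lan}}_jf(x)=-\lim_{T\to\infty}\E_x\int_0^T\partial_jf(Y_t)\circ dY_{t,j},
\end{equation}
where the integral is of Stratonovich type and the limit is in $L^2(\mu)$. This is a complete linear rule with
\[
\kappa(A^{\mathrm{Lan}})^2\le1+(\beta-\alpha)C_P .
\]
The right side is at most $\beta/\alpha$ if $\alpha>0$. Conversely, if every conditional law of one feature given the others has Poincar\'e constant at most $c_1$, then $\klin^2\ge C_P/c_1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix F. Stability constants are invariant under invertible transformations of the individual features, so part (a) also settles the problem for Gaussian copulas with continuous marginals.

We now return to GP classifiers. Let the training pairs be independent, with $x_i\sim\mu$ and $y_i\sim p_{F_0}(x_i)$ for a fixed $F_0\in L^2(\mu;\R^C)$. The inducing locations are fixed in advance. Put $\Gamma=\int\varphi\varphi^Td\mu$ and
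\[
r_N=\inf_{h}\Big\{\|h-F_0\|^2+\frac{\|h\|_k^2}{N}\Big\}+\frac CN\log\det(I+N\Gamma)+C\int\big(k(x,x)-|\varphi(x)|^2\big)\,d\mu .
\]
The infimum is over $h=(\varphi^T\theta_c)_{c\le C}$, and $\|h\|_k=|\theta|$ is the norm in the reproducing kernel Hilbert space. The three terms measure approximation error, model complexity and the cost of sparsity.

\begin{theorem}\label{thm:gp}
Let $\hat q$ maximize \eqref{elbo}, let $\bar p=\E_{\hat q}\,p_F$, and let $A$ be a linear rule with $\kappa(A)<\infty$. Then
\[
\E\sum_{c=1}^C\sum_{j=1}^M\Big(\|A_j\bar p_c-A_jp_{F_0,c}\|^2+\E_{\hat q}\|A_jp_{F,c}-A_j\bar p_c\|^2\Big)\le18\,\kappa(A)^2\,r_N ,
\]
where the outer expectation is over the training data.
\end{theorem}

The first term is the error of the posterior mean attribution. The second is the posterior variance of the attribution, averaged over inputs. Both are summed over all features. With the rules of Theorems~\ref{thm:main} and~\ref{thm:grad}, they cost only a factor $\chi\tau_\cP$, $1+2\Delta\tau$ or $1+(\beta-\alpha)C_P$ over the prediction bound. The proof is in Appendix G.

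\section{Examples}
\textbf{Time series.} The covariance matrix in Proposition~\ref{prop:fail} has its eigenvalues in $[1/3,3]$, which is the range of its spectral density. Hence $\kappa(A^{\mathrm{arc}})\le3$ for every $M$. Replacing the straight line in Expected Gradients by an arc reduces the stability constant from exponential to bounded.

\textbf{Binary images.} Let $\mu$ be the ferromagnetic Ising model on an $n\times n$ grid, with free boundary and no external field. Here $\chi=2$ and $\Delta\le4$, so $\tau/2\le\kappa_*^2\le1+8\tau$. The known behavior of $\tau$ gives a phase transition for attribution at exactly the critical temperature.
\begin{center}
\begin{tabular}{l|l|l}
\hline
\textbf{Temperature}&\textbf{Relaxation time $\tau$}&\textbf{Optimal constant $\kappa_*$}\\
\hline\hline
Above critical&bounded in $n$~\cite{mos}&bounded in $n$\\
Critical&between $cn^{7/4}$ and $n^{O(1)}$~\cite{ls}&between $c'n^{7/8}$ and $n^{O(1)}$\\
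Below critical&$e^{\Theta(n)}$~\cite{cgms}&$e^{\Theta(n)}$\\
\hline
\end{tabular}
\end{center}

\textbf{Dense dependence.} Let $M$ be even and let $\mu$ be centered Gaussian with precision matrix $(I+\mathbf 1\mathbf 1^T)/2$. For a Gaussian whose precision matrix has unit diagonal, $1/\tau$ is the smallest eigenvalue of that matrix~\cite{amit}, so $\tau=2$. A balanced sign vector in Theorem~\ref{thm:grad}(a) gives $\kappa_*^2=M+1$. Thus the factor $M$ in the universal bound $\kappa_*^2\le M\tau$ has the right order.

\section{Discussion}
Whether attributions can be true to both the model and the data is a property of the input distribution. If its Gibbs sampler mixes quickly, explanations can be learned about as well as predictions. If it mixes slowly, no rule is both complete and well conditioned. In that case $A^T$ still explains the part $f-P_Tf$ of the model, with constant at most $\sqrt{\chi T}$, and Theorem~\ref{thm:mix} shows that this compromise is close to the best possible.

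\textbf{Limitations.} \textit{Access to the distribution:} our rules need the conditional laws, the score or the covariance of $\mu$. We have not analyzed the effect of estimating these from unlabeled data. \textit{Type of guarantee:} errors are averaged over inputs from $\mu$, and Theorem~\ref{thm:gp} does not assert that credible intervals have nominal coverage. \textit{Monotonicity:} our paths are not monotone, and we do not claim the monotonicity axioms of cost sharing. \textit{Sharpness:} for densely dependent non-Gaussian features, our upper and lower bounds can differ by a polynomial in $M$.

\textbf{Other directions.} The proof of Lemma~\ref{lem:lower}(b) works for any partition of the features, whether or not it is a coloring. It would be interesting to know whether the largest relaxation time over all partitions determines $\klin^2$ up to logarithmic factors. An empirical study with learned conditional laws, such as those of masked language models, is another natural step.

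\appendix
\section{List of symbols and notation}
\begin{tabularx}{\textwidth}{lX}
\hline
\textbf{Symbol}&\textbf{Meaning}\\
\hline
$E_S,\ Q_S$&Conditional expectation given the features outside $S$, and $I-E_S$\\
$\cP,\ \chi$&A coloring and its number of blocks\\
$L,\ L_j,\ P_t$&$\sum_{S\in\cP}Q_S$, its part belonging to feature $j$, and $e^{-tL}$\\
$\tau_\cP,\ \tau$&Relaxation times for $\cP$ and for singletons, see \eqref{gap}\\
$t_\cP(\varepsilon)$&Mixing time, see \eqref{tmix}\\
$\Delta$&Norm of the matrix of conditional maximal correlations\\
$\kappa(A)$&Stability constant of the rule $A$, see \eqref{stable}\\
$\kappa_*,\ \klin,\ \kappa_\varepsilon$&Best constants of complete, complete linear, and $\varepsilon$-complete rules\\
\hline
\end{tabularx}

\section{Proof of Lemma \ref{lem:split}}
Fix a block $S$. By conditional independence, the projections $E_j$, $j\in S$, commute, and their product over $B\subseteq S$ is $E_B$. Hence $E_BQ_j=E_B-E_{B\cup\{j\}}$ is an orthogonal projection. For each ordering of $S$, these projections telescope to $Q_S$. This proves $L_j\succeq0$ and $\sum_{j\in S}L_j=Q_S$.

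It follows that $-Q_S\preceq\sum_{j\in S}s_jL_j\preceq Q_S$, so this sum has norm at most one. Since $L_j=L_jQ_S$, we obtain
\[
\|L_su\|\le\sum_{S\in\cP}\|Q_Su\|\le\sqrt{\chi\ip{u}{Lu}},
\]
which is \eqref{split1}.

Now take singleton blocks. For orthogonal projections $P,Q$, let $P\wedge Q$ project onto the intersection of their ranges. Two closed subspaces have the same Friedrichs angle as their orthogonal complements~\cite{deutsch}, that is,
\[
\|PQ-P\wedge Q\|=\|(I-P)(I-Q)-(I-P)\wedge(I-Q)\| .
\]
For $j\ne l$ we have $E_{\{j,l\}}\preceq E_j\wedge E_l$, and so
\[
E_jE_l-E_j\wedge E_l=(E_jE_l-E_{\{j,l\}})(I-E_j\wedge E_l).
\]
Therefore $H=Q_jQ_l-Q_j\wedge Q_l$ has norm at most $\rho_{jl}$. As $H=Q_jHQ_l$,
\begin{equation}\label{angle}
\ip{Q_ju}{Q_lu}=\|(Q_j\wedge Q_l)u\|^2+\ip{Q_ju}{HQ_lu}\ge-\rho_{jl}\|Q_ju\|\|Q_lu\| .
\end{equation}
Because $0\le1-s_js_l\le2$, this gives
\[
\|L_su\|^2-\|Lu\|^2=-\sum_{j,l}(1-s_js_l)\ip{Q_ju}{Q_lu}\le2\sum_{j\ne l}\rho_{jl}\|Q_ju\|\|Q_lu\|\le2\Delta\ip{u}{Lu}.
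\]
Summing \eqref{angle} over $j\neq l$ and adding $\sum_j\|Q_ju\|^2=\ip{u}{Lu}$ proves the second part of \eqref{split2}.\qed

\section{Proof of Proposition \ref{prop:fail}}
Choose a smooth $\eta:\R\to[0,1]$ that equals $1$ on $(-\infty,3/8]$ and $0$ on $[7/16,\infty)$. Define
\[
r(x)=\frac1{M-2}\sum_{j=2}^{M-1}x_jx_{j+1},\qquad f(x)=x_1\,\eta(r(x)).
\]
The variable $r(X)$ has mean $1/2$. It is a quadratic form in $M$ standard normal variables, whose matrix has operator norm at most $3/(M-2)$. The Hanson--Wright inequality gives $\mu(r<7/16)\le2e^{-c'M}$. By Cauchy--Schwarz, $\|f\|^2\le(3\mu(r<7/16))^{1/2}$. This proves the first two claims for a small enough $c$.

Let $B$ be zero or an independent copy of $X$. For Integrated Gradients, put $Z^t=tX+(1-t)B$. For Shapley values, put $Z^t_j=\xi_jX_j+(1-\xi_j)B_j$, with independent $\xi_j\sim\mathrm{Bernoulli}(t)$. A uniformly random ordering of the features can be generated by independent uniform arrival times, and we condition on feature $1$ arriving at time $t$. Since $r$ ignores $x_1$, all four methods satisfy
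\[
A_1f(X)=\int_0^1\E\big[(X_1-B_1)\,\eta(r(Z^t))\mid X\big]\,dt .
\]
Realize $X$, $B$ and $\xi$ as initial segments of infinite stationary sequences. These are independent and mixing, so $Z^t$ is ergodic. Hence $r(Z^t)$ converges almost surely to $r_t=\E Z^t_2Z^t_3$. This limit is $t^2/2$ for the zero baseline and $(t^2+(1-t)^2)/2$ for the random baseline. By dominated convergence and $\E B_1=0$,
\[
\Big\|A_1f-x_1\int_0^1\eta(r_t)\,dt\Big\|\longrightarrow0\qquad(M\to\infty).
\]
For $t\in[1/4,3/4]$ we have $r_t\le5/16$, so the integral is at least $1/2$. Thus $\|A_1f\|\ge1/3$ for large $M$. Comparison with the zero model gives $\kappa(A)\ge e^{cM}$.\qed

\section{Proofs of Lemma \ref{lem:lower} and Theorem \ref{thm:main}}
\subsection{Proof of Lemma \ref{lem:lower} and of the lower bounds}
The model $E_Sf$ ignores every feature in $S$, so $A_S(E_Sf)=0$. It is a classifier if $f$ is one. Stability gives $\|A_Sf\|\le\kappa\|Q_Sf\|$. Summing over the blocks and using Cauchy--Schwarz proves (a).

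If $A$ is linear, then $A_Sf=A_SQ_Sf$. Draw independent uniform signs $\sigma_S$, $S\in\cP$, and set $s_j=\sigma_S$ for $j\in S$. Then
\[
\sum_jA_jf=\sum_SA_SQ_Sf=\E_\sigma\Big[A_s\Big(\sum_S\sigma_SQ_Sf\Big)\Big].
\]
The squared norm of this function is at most $\kappa^2\E_\sigma\|\sum_S\sigma_SQ_Sf\|^2=\kappa^2\ip{f}{Lf}$, which proves (b).

For (c), let $s_j=1$ on the features used by $f$ and $s_j=-1$ elsewhere. The two axioms force $A_sf=f$ and $A_sg=-g$, up to additive constants. As $f+g$ is centered, $\|f+g\|\le\|A_sf-A_sg\|\le\kappa\|f-g\|$.

Every complete rule satisfies $\Var f\le\|\sum_jA_jf\|^2$. Together with (a), (b) and the definition \eqref{gap}, this proves the three lower bounds in \eqref{main}.

\subsection{The upper bounds}
Suppose that the clock of the block containing $j$ rings in state $z$, and that $B$ is the set of features visited before $j$. The expected credit for $j$ is then $E_Bf(z)-E_{B\cup\{j\}}f(z)$. Averaging over the ordering gives $L_jf(z)$. The clock has rate one, which proves the second equality in \eqref{gibbs}. In terms of the spectral calculus,
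\[
A_s^T=\psi(L)L_s,\qquad\psi(\lambda)=\int_0^Te^{-t\lambda}\,dt .
\]
By Lemma~\ref{lem:split},
\begin{equation}\label{abstract}
\|L_su\|^2\le a\|Lu\|^2+b\ip{u}{Lu}
\end{equation}
holds with $(a,b)=(0,\chi)$, and for singletons also with $(a,b)=(1,2\Delta)$.

The functions $L_sf$ and $A^T_sf$ are centered. On centered functions, the spectrum of $L$ lies in $[1/\tau_\cP,\infty)$. On this set $\lambda\psi(\lambda)\le1$ and $\psi(\lambda)\le\min(T,\tau_\cP)$. We allow $T=\infty$ if $\tau_\cP<\infty$. For centered $g$ and $u=\psi(L)g$, inequality \eqref{abstract} gives
\[
\|L_su\|^2\le\big(a+b\min(T,\tau_\cP)\big)\|g\|^2 .
\]
Both $L_s$ and $\psi(L)$ are self-adjoint, so $\ip{A_s^Tf}{g}=\ip{f}{L_su}$. We conclude that
\begin{equation}\label{upper}
\kappa(A^T)^2\le a+b\min(T,\tau_\cP).
\end{equation}
If $\tau_\cP<\infty$, then $P_Tf\to\E f$ in $L^2(\mu)$, so $A^\infty$ is complete by \eqref{telescope}. This proves the upper bounds in \eqref{main}.

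\subsection{The cases of equality}
In the Gaussian case, $\rho_{jl}=J_{jl}$. Thus $\Delta$ is the Perron eigenvalue of $J$, which is less than one because $I-J$ is positive definite.

In both cases the kernel of $L=\sum_jQ_j$ consists of the constants. For Gaussians this follows from positivity of the density. For $M=2$, a centered $u$ in the kernel satisfies $\|u\|=\|E_1E_2u\|\le\Delta\|u\|$, so it is zero. The second part of \eqref{split2} now gives $\tau\le1/(1-\Delta)$, and therefore
\[
\kappa_*^2\le\klin^2\le1+2\Delta\tau\le\frac{1+\Delta}{1-\Delta}.
\]
The reverse inequality follows from Lemma~\ref{lem:lower}(c). For $M=2$, use centered functions $f(x_1),g(x_2)$ of unit norm whose correlation approaches $\Delta=\rho_{12}$. For the Gaussian case, center the features, let $v$ be a unit Perron vector of $J$, and let $S$ be one side of the bipartition. Reversing the signs of $v$ on $S^c$ gives an eigenvector with eigenvalue $-\Delta$. Hence $f=v_S^Tx_S$ and $g=v_{S^c}^Tx_{S^c}$ satisfy $\|f+g\|^2=1/(1-\Delta)$ and $\|f-g\|^2=1/(1+\Delta)$. This proves \eqref{exact}.\qed

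\subsection{Further properties of the Gibbs rule}
If $f$ depends only on $x_j$, the axioms give $A_j^\infty f=f-\E f$. The claim about additive models follows by linearity. If $A_j^\infty f=0$, then $L_jf=0$. Feature $j$ comes first in its block $S$ with probability $1/|S|$, so $L_j\succeq Q_j/|S|$ and $Q_jf=0$. For independent features and singleton blocks, $L^{-1}Q_j$ multiplies the Hoeffding component $f_B$ by $1/|B|$ if $j\in B$, and by zero otherwise. This is the Shapley value of the game $S\mapsto\E[f\mid X_S=x_S]=\sum_{B\subseteq S}f_B(x)$.

To prove \eqref{mc}, start the sampler $(Y_t)$ from $\mu$ and put $I_j=\int_0^TL_jf(Y_t)\,dt$. Then $W_j-I_j$ is a compensated sum of jumps. The jumps occur at rate one and have second moment $2\|Q_jf\|^2$, so
\[
\E(W_j-I_j)^2=2T\|Q_jf\|^2 .
\]
Time reversal, which also reverses the order of the moves within each block update, preserves the law of the path. It fixes $I_j$ and changes the sign of $W_j$. Hence $\E W_jI_j=0$ and $\E W_j^2\le2T\|Q_jf\|^2$. Averaging $R$ paths that are independent given the starting point proves \eqref{mc}.

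\section{Proof of Theorem \ref{thm:mix}}
\textbf{Part (a).} The operator $L$ is bounded, so $P_t$ is norm continuous and a finite infimum in \eqref{tmix} is attained. For $T=t_\cP(\varepsilon)$, the rule $A^T$ is $\varepsilon$-complete by \eqref{telescope}. By \eqref{upper}, it has $\kappa(A^T)^2\le\chi T$.

For the lower bound, let $A$ be $\varepsilon$-complete with finite constant $\kappa$, and let $0<T<t_\cP(2\varepsilon)$. Choose a classifier $h$ such that the classifier $f=P_Th$ has $\sd(f)>2\varepsilon$. By the spectral theorem, $v(t)=\Var(P_th)$ is log-convex. Also $v(0)\le1/4$ and $v'(T)=-2\ip{f}{Lf}$. Therefore
\[
\frac{2\ip{f}{Lf}}{\Var f}=-(\log v)'(T)\le\frac1T\log\frac{v(0)}{v(T)}\le\frac2T\log\frac1\varepsilon .
\]
By $\varepsilon$-completeness and Lemma~\ref{lem:lower}(a),
\[
\frac{\sd(f)}2\le\sd(f)-\varepsilon\le\Big\|\sum_jA_jf\Big\|\le\kappa\,\sd(f)\sqrt{\frac{\chi\log(1/\varepsilon)}{T}} .
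\]
Letting $T$ increase to $t_\cP(2\varepsilon)$ proves the claim.

\textbf{Part (b).} Choose a classifier $h$ with $\sd(P_Nh)>4\varepsilon$ and put $f_1=\frac14+\frac12P_Nh$. Then $\sd(f_1)>2\varepsilon$, so $\|\sum_jA_jf_1\|>\varepsilon$. Some block $S$ therefore has $\|A_Sf_1\|>\varepsilon/\chi$. Put $f_0=E_Sf_1$, so that $A_Sf_0=0$. Both classifiers take values in $[1/4,3/4]$, and
\[
\|f_1-f_0\|^2\le\ip{f_1}{Lf_1}\le\frac{\Var h}{4}\,\sup_{\lambda\ge0}\lambda e^{-2N\lambda}\le\frac1{32eN}.
\]
For parameters $p,p'\in[1/4,3/4]$, the Kullback--Leibler divergence between Bernoulli laws is at most $\frac{16}3(p-p')^2$. The divergence between the two laws of the sample is thus at most $1/(6e)$. By Pinsker's inequality, their total variation distance is less than $1/5$.

The two events $\{\|\hat a-A_Sf_i\|<\varepsilon/(2\chi)\}$, $i=0,1$, are disjoint. The two error probabilities therefore sum to at least $4/5$.\qed

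\section{Proof of Theorem \ref{thm:grad}}
\subsection{Arcs}
The rule is linear and gives zero to ignored features. Summing \eqref{arc} over $j$ integrates the derivative of $f$ along the arc, which yields $f(x)-\E f(B)$. So the rule is complete.

For independent $X,B\sim\mu$, the position $X\sin\vartheta+B\cos\vartheta$ and the velocity $X\cos\vartheta-B\sin\vartheta$ are independent with law $\mu$. Hence $\|A^{\mathrm{arc}}_jf\|\le\frac\pi2\Sigma_{jj}^{1/2}\|\partial_jf\|$. Polynomials are dense in the Gaussian Sobolev space, so it suffices to prove stability for polynomials.

Give $\R^M$ the inner product $a^T\Sigma b$, and put $D_s=\diag(s)$. The operator norm of $D_s$ for this inner product is $\nu_s=\|\Sigma^{1/2}D_s\Sigma^{-1/2}\|$. Recall the Hermite expansion
\[
e_a(x):=\exp\big(a^Tx-\tfrac12a^T\Sigma a\big)=\sum_{n\ge0}\frac{H_n(a^{\otimes n})(x)}{n!},
\]
which converges in the Sobolev norm. Here $H_n/\sqrt{n!}$ is a linear isometry from symmetric $n$-tensors into $L^2(\mu)$. The ranges of the $H_n$ are mutually orthogonal and span the polynomials.

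Under the exponential tilt by $\cos\vartheta\,a^TB$, the mean of $B$ is $\cos\vartheta\,\Sigma a$. Substituting $r=\sin\vartheta$ in \eqref{arc} therefore gives
\[
A^{\mathrm{arc}}_je_a=\int_0^1a_j\big(x_j-r(\Sigma a)_j\big)e_{ra}\,dr=\int_0^1a_j\frac{\partial}{\partial a_j}\big[e_{ra}\big]\,\frac{dr}r .
\]
Comparing the terms of degree $n\ge1$ in $a$, we find
\[
A^{\mathrm{arc}}_sH_n(a^{\otimes n})=H_n\Big(\frac1n\sum_{i=1}^nD_s^{(i)}a^{\otimes n}\Big),
\]
where $D_s^{(i)}$ applies $D_s$ to the $i$-th tensor factor. The tensors $a^{\otimes n}$ span the symmetric tensors, and each $D_s^{(i)}$ has norm $\nu_s$. So $A_s^{\mathrm{arc}}$ preserves the range of each $H_n$ and has norm at most $\nu_s$ there. Orthogonality gives $\|A_s^{\mathrm{arc}}\|\le\nu_s$. Since $\nu_s$ is convex in $s$, its maximum over the cube is attained at a sign vector.

Conversely, fix a sign vector $s$, let $S=\{j:s_j=1\}$, and let $a\in\R^M$. The models $f=a_S^Tx_S$ and $g=-a_{S^c}^Tx_{S^c}$ satisfy $f-g=a^Tx$ and $f+g=(D_sa)^Tx$. Lemma~\ref{lem:lower}(c) gives $\kappa_*\ge\nu_s$, which finishes the proof of (a).

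\subsection{Langevin paths}
Let $\partial_j^*=-\partial_j+\partial_jV$ be the adjoint of $\partial_j$ in $L^2(\mu)$. Put $\cL_j=\partial_j^*\partial_j$, $\cL_s=\sum_js_j\cL_j$ and $\cL=\sum_j\cL_j$. The operator $\cL$ is essentially self-adjoint on $C_c^\infty$, and $e^{-t\cL}$ is the semigroup of $Y$~\cite{bgl}. Its spectral gap is $1/C_P$.

The Poincar\'e inequality gives $\mu$ finite moments, and $\nabla V$ grows at most linearly. So for $f$ as in the statement, $\cL_jf$ lies in $L^2(\mu)$ and is centered. Converting to an It\^o integral,
\[
\partial_jf(Y_t)\circ dY_{t,j}=-\cL_jf(Y_t)\,dt+\sqrt2\,\partial_jf(Y_t)\,dw_{t,j}.
\]
Thus the limit in \eqref{langevin} exists and equals $\cL^{-1}\cL_jf$. It vanishes if $f$ ignores $x_j$, and its sum over $j$ is $f-\E f$.

For $u\in C_c^\infty$, the relation $\partial_j\partial_l^*=\partial_l^*\partial_j+\partial_{jl}V$ gives
\[
\ip{\cL_ju}{\cL_lu}=\|\partial_{jl}u\|^2+\E[\partial_{jl}V\,\partial_ju\,\partial_lu].
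\]
Summing with weights $s_js_l$, and then with weights one, we obtain
\[
\|\cL_su\|^2\le\E|\nabla^2u|^2+\beta\,\E|\nabla u|^2,\qquad\|\cL u\|^2\ge\E|\nabla^2u|^2+\alpha\,\E|\nabla u|^2 .
\]
Hence $\|\cL_su\|^2\le\|\cL u\|^2+(\beta-\alpha)\ip{u}{\cL u}$. Integration by parts now yields
\[
|\ip{\cL_sf}{u}|^2\le\|f\|^2\big(\|\cL u\|^2+(\beta-\alpha)\ip{u}{\cL u}\big).
\]
Both sides are continuous in the graph norm of $\cL$, so the inequality extends to its whole domain. Taking $u=\cL^{-1}g$ for centered $g$ gives
\[
|\ip{A_s^{\mathrm{Lan}}f}{g}|^2\le\big(1+(\beta-\alpha)C_P\big)\|f\|^2\|g\|^2 ,
\]
which is the claimed bound. If $\alpha>0$, then $C_P\le1/\alpha$ by the Bakry--\'Emery criterion~\cite{bgl}.

For the converse, the conditional Poincar\'e inequalities give $\|Q_jf\|^2\le c_1\|\partial_jf\|^2$. With \eqref{gap} and Theorem~\ref{thm:main}, this yields $C_P\le c_1\tau\le c_1\klin^2$.\qed

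\section{Proof of Theorem \ref{thm:gp}}
A bounded linear map commutes with $\E_{\hat q}$. The left side of the claim therefore equals $\E\,\E_{\hat q}\sum_{c,j}\|A_j(p_{F,c}-p_{F_0,c})\|^2$. By \eqref{vector}, it suffices to show that
\begin{equation}\label{pred}
\E\,\E_{\hat q}\|p_F-p_{F_0}\|^2\le18\,r_N .
\end{equation}

\textbf{The objective.} Let $\ell(F)=\sum_i\log\big(p_{F_0,y_i}(x_i)/p_{F,y_i}(x_i)\big)$. Parametrize $q$ by $\theta=m+\Omega z$, where $z$ is standard normal and $\Omega$ is symmetric positive definite, and block diagonal if that restriction is imposed. Then $\hat q$ minimizes $\mathcal J(q)=\E_q\ell+\mathcal D(q)$, where
\[
\mathcal D(q)=\KL(q\|\Pi)=\tfrac12|m|^2+\tfrac12|\Omega-I|^2+\mathcal B(\Omega,I),\qquad
\mathcal B(\Omega',\Omega)=\tr(\Omega^{-1}\Omega'-I)-\log\det(\Omega^{-1}\Omega')\ge0 .
\]
The term $\E_q\ell$ is finite, convex in $(m,\Omega)$ and bounded below. The term $\mathcal D$ is strictly convex with compact sublevel sets. So the minimizer exists and is unique. From now on, $(m,\Omega)$ denote its parameters.

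\textbf{A comparison distribution.} Fix $h$ with coefficient vector $m_0$. Let $q_0$ have parameters $m_0$ and $\Omega_0=I_C\otimes(I+N\Gamma)^{-1/2}$, and put $R_0=\E\mathcal J(q_0)\ge\mathcal D(q_0)$. The Hessian of the log-sum-exp function is at most $I/2$, so $\E\ell(F)\le\frac N4\|F-F_0\|^2$ for fixed $F$. Write $d=\tr(N\Gamma(I+N\Gamma)^{-1})$ and $\delta=\int(k(x,x)-|\varphi(x)|^2)\,d\mu$. Then
\[
\E_{q_0}\|F-F_0\|^2=\|h-F_0\|^2+\frac{Cd}N+C\delta,\qquad\mathcal D(q_0)=\frac{\|h\|_k^2}2+\frac C2\big(\log\det(I+N\Gamma)-d\big).
\]
It follows that $\inf_hR_0\le Nr_N/2$.

By the Gibbs variational principle, $\mathcal J(\hat q)\ge-\log\int e^{-\ell}d\Pi$. As $\E e^{-\ell(F)}=1$, Jensen's inequality gives $\E\mathcal J(\hat q)\ge0$. The gap $G=\mathcal J(q_0)-\mathcal J(\hat q)$ is non-negative, so
\begin{equation}\label{gapbound}
\E\mathcal J(\hat q)\le R_0,\qquad\E G\le R_0 .
\end{equation}

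\textbf{The divergence from the prior.} By first-order optimality and the convexity of $\E_q\ell$, the gap is at least the Bregman divergence of $\mathcal D$:
\[
G\ge\tfrac12|m-m_0|^2+\tfrac12|\Omega-\Omega_0|^2+\mathcal B(\Omega_0,\Omega).
\]
Put $Z=\Omega^{-1/2}\Omega_0\Omega^{-1/2}$, so that $\mathcal B(Z,I)=\mathcal B(\Omega_0,\Omega)$. Direct expansion gives
\[
\mathcal B(\Omega,I)=\mathcal B(\Omega_0,I)-\mathcal B(\Omega_0,\Omega)+\tr\big((I-\Omega)(Z-I)\big).
\]
For a symmetric matrix $H\preceq I/2$, maximizing over positive definite $Z$ shows that
\[
\tr\big(H(Z-I)\big)-\mathcal B(Z,I)\le-\tr H-\log\det(I-H)\le|H|^2 .
\]
The last step uses $-y-\log(1-y)\le y^2$ for $y\le1/2$. With $H=(I-\Omega)/2$, we get
\[
\mathcal B(\Omega,I)\le\mathcal B(\Omega_0,I)+\mathcal B(\Omega_0,\Omega)+\tfrac12|\Omega-I|^2 .
\]
Now use $|m|^2\le2|m_0|^2+2|m-m_0|^2$ and the same inequality for $\Omega-I$. This yields $\mathcal D(\hat q)\le4\mathcal D(q_0)+4G$. By \eqref{gapbound}, $\E\mathcal D(\hat q)\le8R_0$.

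\textbf{Conclusion.} Let $\omega(F)=\int\sum_c(p_{F,c}\,p_{F_0,c})^{1/2}d\mu$. For fixed $F$ we have $\E e^{-\ell(F)/2}=\omega(F)^N$, and hence $\E\int e^{-\ell/2}\omega^{-N}d\Pi=1$. The Gibbs variational principle and Jensen's inequality give
\[
N\,\E\,\E_{\hat q}[-\log\omega]\le\E\big[\tfrac12\E_{\hat q}\ell+\mathcal D(\hat q)\big]=\tfrac12\E\mathcal J(\hat q)+\tfrac12\E\mathcal D(\hat q)\le\tfrac92R_0 .
\]
Finally,
\[
-\log\omega(F)\ge1-\omega(F)=\tfrac12\big\|\sqrt{p_F}-\sqrt{p_{F_0}}\big\|^2\ge\tfrac18\|p_F-p_{F_0}\|^2 .
\]
The left side of \eqref{pred} is therefore at most $36R_0/N$. Taking the infimum over $h$ completes the proof.\qed

\end{document}
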